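\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PR}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\cO}{\mathcal O}

\title{Decoding Landmark Embeddings of Random Graphs:\\ Dimension $\sqrt n$ With the Seed, Dimension $n$ Without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A landmark embedding stores the distances from each node to $D$ random sets of nodes, and graph distances are then estimated through the triangle inequality. We ask how much more the best possible decoder could extract from the same vectors. On sparse Erd\H{o}s--R\'enyi graphs, the answer depends on whether the decoder knows the random sets, even though these are independent of the graph. If it does, $O(\sqrt n\log^4 n)$ coordinates determine every distance exactly. If it does not, $o(n/\log^8 n)$ coordinates reveal asymptotically nothing about the distance between two random nodes beyond one local statistic per node. We locate both thresholds, up to logarithmic factors, for distances of logarithmic order up to the typical distance. The first threshold is optimal among all node embeddings, and the second is attained by the usual max norm.
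\end{abstract}

\section{Introduction}

\subsection{Motivations}

A landmark method consists of an encoder and a decoder. The encoder, which goes back to Bourgain \cite{Bou}, maps a node $u$ to the vector $\bx_u$ of its distances to random sets. The standard decoder returns $\|\bx_u-\bx_v\|_\infty$. Le, Ruiz and Dhara \cite{LRD} proved that on sparse Erd\H{o}s--R\'enyi (ER) graphs, dimension $n^{1-\varepsilon+o(1)}$ gives a $(1-\varepsilon)$-approximation for a typical pair of nodes. This dimension becomes linear as $\varepsilon\to0$.

They also report a curious experiment. When the exact landmark distances are replaced by the predictions of a graph neural network (GNN), the final estimates often improve. This suggests that the max norm may waste much of what the exact vectors contain. We therefore keep their encoder and let the decoder be arbitrary. \emph{How much do $\bx_u$ and $\bx_v$ know about $d(u,v)$?}

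\subsection{Our Contributions}

\noindent\textbf{Theoretical Contributions.} Let $\lambda>1$ be the mean degree, and let $t$ be an integer with $\Omega(\log n)\le t\le\log_\lambda n+O(1)$. The sizes of two small neighborhoods of $u$ and $v$ already give a baseline probability for the event $d(u,v)\le t$. We call an embedding \emph{blind} if no decoder can improve on this baseline. We prove the following all-or-nothing behavior.

\begin{center}
\begin{tabular}{lll}
\toprule
The decoder sees & Blind when & Decides $d(u,v)\le t$ for all pairs with\\
\midrule
the two vectors & $D=o(\lambda^{t}/\log^8 n)$ & $D=O(\lambda^{t}\log^4 n)$\\
the two vectors and the sets & $D=o(\lambda^{t/2}/\log n)$ & $D=O(\lambda^{t/2}\log^4 n)$\\
\bottomrule
\end{tabular}
\end{center}

The upper left entry is our main theorem, and it holds for every choice of set sizes. The max norm attains the upper right entry. Thus no readout of the two vectors, learned or designed, needs fewer coordinates for this task by more than a polylogarithmic factor. The lower left entry extends to every embedding with $o(\lambda^{t/2})$ bits per node.

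\medskip
\noindent\textbf{Methodological Contributions.} We give a new certified lower bound on $d(u,v)$ that uses the same vectors together with the random seed that generated the sets. It lowers the dimension in \cite{LRD} from $n^{1-\varepsilon+o(1)}$ to $n^{(1-\varepsilon)/2+o(1)}$, and its guarantee holds for all pairs simultaneously. For an all-pairs guarantee this exponent is optimal.

\subsection{Related Works}

The guarantees in \cite{Mat,Sar,LRD}, and their extension to inhomogeneous random graphs \cite{LRD2}, concern particular decoders based on the triangle inequality. Kim and Baek \cite{KB} ask how informative a vector of distances to single landmarks is, and they too study a triangle-inequality estimate. We know of no earlier converse that is specific to landmark vectors and allows an arbitrary decoder.

For unrestricted labels, Zhang, Yu and Goel \cite{ZYG} show that exact distances in ER graphs need $\sqrt n$ bits per node up to logarithms, and that storing a ball around each node attains this. Theorem~\ref{thm:ach} does not improve their label size. It shows that the plain landmark vector already encodes such a ball. Theorem~\ref{thm:any} strengthens their lower bound from the impossibility of exact answers to the absence of information, and covers shorter distances. Its proof builds on the counting method of \cite{GPPR,ZYG}. The limit law of a typical distance, which appears in our baseline, is known \cite{EHH}.

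Our decoder recovers balls by the standard elimination rule of group testing \cite{KS,AJS}. A related gap between querying Bloom filters and intersecting them is studied in \cite{JS}. The closest relative of our main theorem is the bound of Backhausz, Szegedy and Vir\'ag \cite{BSV}: on a $(q+1)$-regular tree, the outputs of a randomized local algorithm at distance $t$ have correlation $O(tq^{-t/2})$. This suggests the threshold $\lambda^t$ but does not apply here, because ER graphs are irregular and distances to small sets depend on neighborhoods with many cycles.

\medskip
\noindent\textbf{Notation.} Throughout, $G$ is the ER graph on $V=\{1,\dots,n\}$ with edge probability $p=\lambda/n$, where $\lambda>1$ is fixed, and $L=\log_\lambda n$. Disconnected nodes are at distance $\infty$. The ball and sphere of radius $i$ around $u$ are $N_i(u)$ and $\partial N_i(u)$, with $N_{-1}(u)=\varnothing$. The pair $(u_1,u_2)$ is a uniformly random pair of distinct nodes, independent of everything else. ``W.h.p.'' means with probability tending to one. Positive constants $c,C$ may depend on $\lambda$ and change between lines, and $n$ is assumed large.

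\section{Landmark Embeddings and Their Decoders}

Fix sizes $m_1,\dots,m_D\in\{1,\dots,n\}$. The set $S_a$ consists of $m_a$ uniform draws from $V$, and all draws are independent of each other and of $G$. The embedding is
\[
[\bx_u]_a=d(u,S_a),\qquad a=1,\dots,D.
\]
The \emph{standard schedule} \cite{Sar} has $R$ rounds, each with one set of every size $2^0,2^1,\dots,2^{\lfloor\log_2n\rfloor}$, so that $D=O(R\log n)$.

A decoder is \emph{oblivious} if it is a function of $(\bx_u,\bx_v)$ chosen before the graph and the sets are drawn. It may depend on $n$, $\lambda$ and the sizes, and its running time is unrestricted. Examples are a neural readout trained on independent samples and the usual lower bound $\underline d(u,v)=\|\bx_u-\bx_v\|_\infty$, where $\infty-\infty=0$. A decoder is \emph{informed} if it also receives $S_1,\dots,S_D$. The following decoder is informed.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm 1: The Covering Bound.}\\
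\textbf{Input:} $\bx_u$, $\bx_v$ and $S_1,\dots,S_D$.\\
1. For $i\ge0$, let $\widehat N_i(u)=V\setminus\bigcup\{S_a:[\bx_u]_a>i\}$. Define $\widehat N_i(v)$ likewise.\\
2. Return $\widehat d(u,v)=\sup\{i+j+1:\widehat N_i(u)\cap\widehat N_j(v)=\varnothing\}$, where $\sup\varnothing=0$.}}
\end{center}

A set with $[\bx_u]_a>i$ misses $N_i(u)$, so $\widehat N_i(u)\supseteq N_i(u)$. If $\widehat N_i(u)$ and $\widehat N_j(v)$ are disjoint, then so are the true balls. Hence $\widehat d\le d$ on every graph.

\section{Known Guarantees for the Max Norm}

We record two benchmarks. Neither is used in our proofs.

\begin{theorem}[\textbf{Worst-Case Graphs} \cite{Mat}]
Fix an integer $k\ge2$. Every connected graph on $n$ nodes has $O(n^{1/k}\log n)$ landmark sets for which $\underline d\ge d/(2k-1)$ on all pairs.
\end{theorem}

\begin{theorem}[\textbf{Typical Pairs in ER Graphs} \cite{LRD}]\label{thm:lrd}
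Fix $\varepsilon\in(0,1)$ and $\varsigma>0$. For suitable sizes with $D\le n^{1-\varepsilon+\varsigma}$, and conditionally on $u_1,u_2$ being connected, $\underline d(u_1,u_2)\ge(1-\varepsilon)d(u_1,u_2)$ w.h.p.
\end{theorem}

The distance of a random connected pair is $(1+o(1))L$ w.h.p., so a constant is already a good multiplicative estimate of it. To compare arbitrary decoders we therefore need a finer criterion.

\section{Decoding Thresholds on Sparse Erd\H{o}s--R\'enyi Graphs}

Fix any integer sequence $r\to\infty$ with $r\le L/2$. It may grow arbitrarily slowly. The \emph{score} of a node is
\[
w(u)=\lambda^{-r}|\partial N_r(u)|,
\]
and we write $w_i=w(u_i)$. A \emph{scale} is an integer sequence $t$ with $t=\Omega(\log n)$ and $\lambda^t=O(n)$. The baseline at scale $t$ is
\[
F_t=1-\exp\Big(-\frac{\lambda}{\lambda-1}\,w_1w_2\,\frac{\lambda^t}{n}\Big).
\]
Both $\E F_t$ and $\PR(d(u_1,u_2)\le t)$ will be seen to have order $\lambda^t/n$. We call an observation $\cO$ \emph{blind at scale $t$} if
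\begin{equation}\label{eq:blind}
\E\,\Big|\PR\big(d(u_1,u_2)\le t\mid\cO,w_1,w_2\big)-F_t\Big|=o(\lambda^t/n).
\end{equation}

\subsection{Main Results on Decoding}

\begin{theorem}[\textbf{Achievability}]\label{thm:ach}
Use the standard schedule, and let $t$ be a scale. Each of the following holds w.h.p. for all $u,v\in V$ simultaneously.
\begin{enumerate}
\item[(a)] If $R\ge\sqrt n\log^3n$, then $\widehat d(u,v)=d(u,v)$.
\item[(b)] If $R\ge\lambda^{t/2}\log^3n$, then $\widehat d(u,v)\ge\min\{d(u,v),t+1\}$.
\item[(c)] If $R\ge\lambda^{t}\log^3n$, then $\underline d(u,v)\ge\min\{d(u,v),t+1\}$.
\end{enumerate}
\end{theorem}

Part (c) is the classical sampling argument and is included for comparison.

\begin{theorem}[\textbf{Converse for Arbitrary Embeddings}]\label{thm:any}
Let $t$ be a scale. Let the labeling $\ell:V\to\{0,1\}^b$ be any function of $G$ and of a seed $\Xi$ that is independent of $G$. If $b=o(\lambda^{t/2})$, then $(\Xi,\ell(u_1),\ell(u_2))$ is blind at scale $t$.
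\end{theorem}

Taking the landmark sets as the seed, this covers all informed decoders when $D=o(\lambda^{t/2}/\log n)$.

\begin{theorem}[\textbf{Converse for Oblivious Decoders}]\label{thm:main}
Let $t$ be a scale. If $D=o(\lambda^t/\log^8n)$, then for any sizes $m_1,\dots,m_D$ the pair $(\bx_{u_1},\bx_{u_2})$ is blind at scale $t$.
\end{theorem}

For example, take the standard schedule with $R=\lceil n^{0.99}\rceil$. Given the seed, the vectors determine every distance exactly. Without the seed, they add nothing to the two scores as a predictor of a typical distance.

\subsection{Idea of Proofs and Supporting Results}

Counting bits cannot prove Theorem~\ref{thm:main}, because the same bits suffice for an informed decoder. We show instead that the two vectors can be \emph{simulated} from labels of only $O(\log^2n)$ bits. We then apply Theorem~\ref{thm:any} to those labels.

We first need growth estimates for several simultaneous explorations. A \emph{forest exploration} starts from $h$ distinct roots, chosen independently of $G$, each with a prescribed depth. Layer $0$ of a tree is its root. In round $j$, the trees of prescribed depth at least $j$ take turns in a fixed order. Each takes as its layer $j$ all unused nodes adjacent to its layer $j-1$. When $h=1$, the layers are the spheres.

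For an integer $J\ge1$, put $\tau=\lfloor L\rfloor-J$. A node $u$ is \emph{$J$-regular} if $\lambda^{i-J}\le|\partial N_i(u)|\le\lambda^{i+J}$ for all $0\le i\le\tau$.

\begin{lemma}\label{lem:growth}
Let $\lambda^jM_j$ be the size of layer $j$ of any one tree in a forest exploration. For $s\le j$ up to the depth of that tree,
\begin{equation}\label{eq:growth}
\E e^{cM_j}\le e,\qquad\sum_{l=s}^{j-1}\E|M_{l+1}-M_l|\le C\big(\lambda^{-s/2}+h\lambda^j/n\big).
\end{equation}
Moreover, $\lim_{J\to\infty}\limsup_{n\to\infty}\E[w_1w_2\one\{u_1\text{ is not $J$-regular}\}]=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:growth}.\end{proof}

Let $\mu$ be a law on pairs $(X,Y)\in\{0,1,\dots,\infty\}^2$. Write $\mu^{[m]}$ for the law of the coordinatewise minimum of $m$ independent samples, where the empty minimum is $(\infty,\infty)$. Let $T\mu$ be the law of $(1,1)$ plus the minimum of a Poisson($\lambda$) number of samples. This is a distributional recursion of the kind surveyed in \cite{AB}. We compare laws in the Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$.

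Let $\mu_{uv}$ be the law of $(d(u,z),d(v,z))$ for a uniform node $z$, with $G$ fixed. Given $G$, the coordinate pairs of $(\bx_u,\bx_v)$ are independent with laws $\mu_{uv}^{[m_a]}$. The two marginals of $\mu_{uv}$ list the sphere sizes around $u$ and $v$. We call them the \emph{profiles} of $u$ and $v$.

\begin{lemma}\label{lem:fixed}
There is $\eta=C\sqrt{\log^3n/n}$ such that, w.h.p., $H(\mu_{uv},T\mu_{uv})\le\eta$ for all connected pairs $u\ne v$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

Call a law $\mu$ \emph{$(J,s)$-good} if
\begin{enumerate}
\item[(G1)] $\mu(X=i)$ and $\mu(Y=i)$ lie in $[\lambda^{i-J}/n,\lambda^{i+J}/n]$ for all $0\le i\le\tau$;
\item[(G2)] $\mu(X+Y<s)=0$;
\item[(G3)] $H(\mu,T\mu)\le\eta$.
\end{enumerate}
We do not try to compare $\mu_{uv}$ with a product law, since a peripheral landmark tends to be far from both nodes. The key fact is that a good law is nevertheless almost determined by its marginals.

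\begin{proposition}\label{prop:stable}
Fix $J$, and let $0\le s\le L$. If $\mu$ and $\mu'$ are $(J,s)$-good and have the same two marginals, then
\[
H^2\big(\mu^{[m]},\mu'^{[m]}\big)\le C_J\,\lambda^{-s}\log^8n\qquad\text{for all }0\le m\le n.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:stable}.\end{proof}

Summing this bound over $D$ coordinates shows that the two profiles suffice to simulate the two vectors. Appendices~\ref{app:ach}--\ref{app:main} prove the three theorems.

\section{Consequences for Learned Embeddings and for Distortion}

The experiments in \cite{LRD} measure mean squared error. Let $\xi$ be an independent exponential variable of mean one, and define
\[
\Delta=\Big\lceil\log_\lambda\frac{(\lambda-1)\,n\,\xi}{\lambda\,w_1w_2}\Big\rceil,\qquad v_\lambda=\min_{0\le x\le1}\operatorname{Var}\lceil x+\log_\lambda\xi\rceil>0,
\]
with $\Delta=\infty$ when $w_1w_2=0$. Without the rounding, the variance would be $\pi^2/(6\log^2\lambda)$.

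\begin{corollary}[\textbf{An Error Floor}]\label{cor:mse}
Let $\cO$ be either $(\bx_{u_1},\bx_{u_2})$ with $D=o(n/\log^8n)$, or the observation in Theorem~\ref{thm:any} with $b=o(\sqrt n)$. Then the total variation distance between
\[
(\cO,w_1,w_2,d(u_1,u_2))\qquad\text{and}\qquad(\cO,w_1,w_2,\Delta)
\]
tends to zero. Every real-valued decoder $\phi$ satisfies
\[
\E\big[(\phi(\cO)-d(u_1,u_2))^2\mid d(u_1,u_2)<\infty\big]\ge v_\lambda-o(1).
\]
\end{corollary}

Given the scores, $\Delta$ is independent of $\cO$. So under any bounded loss, the one-dimensional embedding $u\mapsto w(u)$ does asymptotically at least as well as $\cO$.

The corollary also covers message-passing GNNs of any width and of depth $k\le L/2-4\log_\lambda\log n$, provided their weights and input signals are independent of $G$. Indeed, the output at $u$ is determined by the seed and the edges meeting $N_k(u)$. By \eqref{eq:balls} and (F1) below, these edges can be listed in $O(\lambda^k\log^3n)=o(\sqrt n)$ bits w.h.p. Such a network can outperform $\underline d$, but asymptotically it cannot outperform the two scores under a bounded loss.

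Say that a decoder has \emph{distortion $\kappa$} if its output lies in $[d(u,v)/\kappa,\,d(u,v)]$ for all connected pairs.

\begin{corollary}[\textbf{All-Pairs Distortion}]\label{cor:dist}
Fix $\kappa\ge1$ and $\varsigma>0$. Under the standard schedule with $R\ge n^{1/(2\kappa)+\varsigma}$, the covering bound has distortion $\kappa$ w.h.p. Whatever the sizes, no informed decoder achieves this with $D\le n^{1/(2\kappa)-\varsigma}$, and no oblivious decoder achieves it with $D\le n^{1/\kappa-\varsigma}$.
\end{corollary}

With $\kappa=1/(1-\varepsilon)$, the first assertion halves the exponent in Theorem~\ref{thm:lrd}. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

On sparse ER graphs, the max norm is a nearly optimal way to detect proximity from two landmark vectors alone. Keeping the random seed reduces the required dimension to its square root. It also makes the landmark embedding as compact as any embedding can be, up to logarithms.

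\medskip
\noindent\textbf{Limitations and Future Work.} Our results are asymptotic, and we have not optimized the logarithms. They concern information and not speed: a direct implementation of Algorithm~1 reads all the sets, which takes longer than a breadth-first search. The covering bound also uses large sets, whereas the theorems of \cite{LRD} cap the sizes at $n^\theta$. We do not determine the informed threshold under such a cap. Finally, Theorem~\ref{thm:main} assumes independent uniform sampling.

\appendix
\section{Proofs}

Let $(Z_i)$ be a branching process with Poisson($\lambda$) offspring, $Z_0=1$, and survival probability $\zeta$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] W.h.p., the largest component has $(\zeta+o(1))n$ nodes, every other component has $O(\log n)$ nodes, and all degrees are at most $\log n$ \cite{Hof}.
\item[(F2)] W.h.p., all finite distances are $O(\log n)$ \cite{RW}.
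\item[(F3)] Almost surely $Z_i/\lambda^i\to W$, and $W>0$ exactly on survival \cite{AN}. For fixed $s$, the sphere sizes up to radius $s$ around $u_1$ and $u_2$ converge in law to two independent copies of $(Z_i)_{i\le s}$ \cite{Hof}.
\end{enumerate}
The metric $H$ dominates total variation. It does not increase when a common map is applied to two finite measures, and in particular $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le H(\mu,\nu)$. On probability measures, $H^2$ is at most $2$, jointly convex, and subadditive over products. It follows that $H^2(T\mu,T\nu)\le\lambda H^2(\mu,\nu)$.

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Put $Y_l=\lambda^lM_l$, and let $U$ be the number of used nodes just before the tree forms layer $l+1$. No pair between layer $l$ and an unused node has been examined. So, given the past,
\[
Y_{l+1}\sim\operatorname{Bin}\big(n-U,\,1-(1-p)^{Y_l}\big).
\]
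The mean lies between $\lambda Y_l(1-U/n-pY_l)$ and $\lambda Y_l$, and the variance is at most $\lambda Y_l$.

For $0\le x\le1$, the conditional mean of $e^{xY_{l+1}}$ is therefore at most $\exp(\lambda x(1+x)Y_l)$. With $c_j=\prod_{l=1}^j(1+\lambda^{-l})^{-1}$, it follows that $\exp(c_jM_j)$ is a supermartingale starting at $e$. Since $\inf_jc_j>0$, this proves the first bound.

That bound gives $\|Y_l\|_2\le C\lambda^l$ and $\|U\|_2\le Ch\lambda^l$. By Cauchy--Schwarz,
\[
\E|Y_{l+1}-\lambda Y_l|\le C(\lambda^{l/2}+h\lambda^{2l}/n).
\]
Dividing by $\lambda^{l+1}$ and summing proves the second bound.

For the last assertion, take $h=1$ with root $u_1$, so that $w_1=M_r$. Fix $\epsilon>0$. If the constants $s$ and $J$ are large, then $\sum_{l=s}^{\tau-1}|M_{l+1}-M_l|\le\epsilon$ with probability at least $1-\epsilon$. If in addition $w_1\ge2\epsilon$, then $M_i\ge\epsilon$ for $s\le i\le\tau$. The earlier spheres are then nonempty, so $M_i\ge\lambda^{-s}$ for $i<s$. Also $\E\max_{i\le\tau}M_i\le C$, by \eqref{eq:growth} summed from $0$. Hence, for large $J$,
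\[
\PR(w_1\ge2\epsilon\text{ and $u_1$ is not $J$-regular})\le2\epsilon.
\]
The expectation in the lemma is thus at most $2\epsilon\,\E w_2+\sqrt{2\epsilon}\,\|w_1w_2\|_2\le C(\epsilon+\sqrt\epsilon)$. \qed

\medskip
We note some consequences of the case $h=1$. The scores have bounded moments of every order. By \eqref{eq:growth} and (F3), $(w_1,w_2)$ converges in law to two independent copies of $W$. Therefore $\E F_t=\Theta(\lambda^t/n)$ at every scale. Also $\PR(d(u_1,u_2)\le i)\le C\lambda^i/n$ for all $i$. Finally, a union bound shows that w.h.p.
\begin{equation}\label{eq:balls}
|N_i(u)|\le C\lambda^i\log n\qquad\text{for all $u$ and $i$.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

Fix $u\ne v$ and $0\le i,j\le n$, and write $\mu=\mu_{uv}$. Put
\[
U=N_{i-1}(u)\cup N_{j-1}(v),\qquad U^+=N_i(u)\cup N_j(v),\qquad f=1-|U^+|/n.
\]
Process the nodes of $U$ one at a time: first $N_{i-1}(u)$ and then the rest of $N_{j-1}(v)$, each in breadth-first order. Processing a node reveals all pairs that contain it. This determines the spheres around $u$ and $v$ up to radii $i$ and $j$. The pairs inside $V\setminus U$ remain independent.

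We first estimate $f$, using a standard coupling \cite{Karp}. Give each node $z\notin\{u,v\}$ its own sequence of independent coins with success probability $p$. Until $z$ is discovered, its $l$th coin decides its edge to the $l$th processed node. For fixed $l$, the number of nodes whose first $l$ coins fail is $\operatorname{Bin}(n-2,(1-p)^l)$. At $l=|U|$ this number is $nf$. Hoeffding's inequality and a union bound over $l\le n$ give, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:f}
\big|f-e^{-\lambda|U|/n}\big|\le C\sqrt{\log n/n}.
\end{equation}
Since $e^{-\lambda|U|/n}\ge e^{-\lambda}$, the same estimate holds for the square roots of the two terms.

Let $A=\partial N_i(u)\setminus U$ and $B=\partial N_j(v)\setminus U$. Let $\varphi(x)$ be the probability that a Poisson($x$) number of uniform nodes hits both $A$ and $B$. A node outside $U^+$ has no neighbor in $U$. So its distance pair is $(i+1,j+1)$ exactly when it has a neighbor in $A$ and a neighbor in $B$. With $\lambda'=-n\log(1-p)$, we obtain, conditionally on the exploration,
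\[
n\mu(i+1,j+1)\sim\operatorname{Bin}\big(nf,\varphi(\lambda')\big).
\]
On the other hand, a sample of nodes has minimum $(i,j)$ exactly when it avoids $U$ and hits both $A$ and $B$. Thus
\[
T\mu(i+1,j+1)=e^{-\lambda|U|/n}\varphi(\lambda).
\]
We have $|\varphi(\lambda')-\varphi(\lambda)|\le|\lambda'-\lambda|\le C/n$. By Bernstein's inequality, the square root of a binomial variable is within $C\sqrt{\log n}$ of the square root of its mean, with probability at least $1-n^{-5}$. Combining these facts with \eqref{eq:f} gives
\begin{equation}\label{eq:cell}
\big|\sqrt\mu-\sqrt{T\mu}\big|\le C\sqrt{\log n/n}
\end{equation}
at the cell $(i+1,j+1)$. W.h.p., \eqref{eq:f} and \eqref{eq:cell} hold for all $O(n^4)$ choices of $u,v,i,j$.

Taking $i=j=n$ in \eqref{eq:f} gives \eqref{eq:cell} at $(\infty,\infty)$. At a cell with a zero coordinate, $\mu\le1/n$ and $T\mu=0$. If $u$ and $v$ are connected, no cell with exactly one infinite coordinate has mass under either law. By (F2), both laws are supported on $O(\log^2n)$ cells. Summing the squares of \eqref{eq:cell} completes the proof. \qed

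\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Here constants may depend on $J$. Put
\[
\alpha_i=\lambda^i/n,\qquad\delta=\lambda^{-s/2}\log^3n.
\]
Since $s\le L$, we have $L\eta\le C\delta$ and $1/n\le\delta^2$. Let $P_i=\mu(X\le i)$, $Q_j=\mu(Y\le j)$ and $I(i,j)=\mu(X\le i,Y\le j)$. Primes denote the same quantities for $\mu'$, so that $P'=P$ and $Q'=Q$.

\medskip
\noindent\emph{Step 1: distribution functions.} We claim that, for $0\le i,j\le\tau$,
\begin{align}
I(i,j),\ I'(i,j)&\le C_1\alpha_i\alpha_j+C_1\delta\sqrt{\alpha_i\alpha_j},\label{eq:I}\\
|I(i,j)-I'(i,j)|&\le C\delta\sqrt{\alpha_i\alpha_j}.\label{eq:dI}
\end{align}
By (G2), we may assume $i+j\ge s$. Inclusion--exclusion gives $T\mu(X\le i,Y\le j)=\Phi(I(i-1,j-1))$, where
\[
\Phi(x)=1-e^{-\lambda P_{i-1}}-e^{-\lambda Q_{j-1}}+e^{-\lambda(P_{i-1}+Q_{j-1}-x)}.
\]
The same function $\Phi$ serves for $\mu'$. By (G1), $\Phi(0)\le\lambda^2P_{i-1}Q_{j-1}\le C\alpha_i\alpha_j$. Also $\Phi$ is $\lambda$-Lipschitz on $[0,P_{i-1}+Q_{j-1}]$. By (G3),
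\begin{equation}\label{eq:rec}
\Big|\sqrt{I(i,j)}-\sqrt{\Phi(I(i-1,j-1))}\Big|\le\eta,
\end{equation}
and hence
\[
\sqrt{I(i,j)}\le\sqrt{\lambda I(i-1,j-1)}+C\sqrt{\alpha_i\alpha_j}+\eta.
\]
Apply this at $(i-l,j-l)$ for $0\le l\le l_0$, where $l_0=\min\{i,j,\lfloor(i+j-s)/2\rfloor\}$. Since $I(i-l_0-1,j-l_0-1)=0$,
\begin{equation}\label{eq:sqrtI}
\sqrt{I(i,j)}\le\sum_{l=0}^{l_0}\lambda^{l/2}\big(C\lambda^{-l}\sqrt{\alpha_i\alpha_j}+\eta\big)\le C\sqrt{\alpha_i\alpha_j}+C\eta\lambda^{(i+j-s)/4}.
\end{equation}
The same holds for $I'$. Now \eqref{eq:I} follows from
\[
\eta^2\lambda^{(i+j-s)/2}=n\eta^2\lambda^{-s/2}\sqrt{\alpha_i\alpha_j}\le C\delta\sqrt{\alpha_i\alpha_j}.
\]

Next, \eqref{eq:rec} gives $|I(i,j)-\Phi(I(i-1,j-1))|\le2\eta\sqrt{I(i,j)}+\eta^2$. Using this and \eqref{eq:sqrtI} for both laws,
\[
|I-I'|(i,j)\le\lambda|I-I'|(i-1,j-1)+C\eta\sqrt{\alpha_i\alpha_j}+C\eta^2\lambda^{(i+j-s)/4}.
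\]
The same iteration bounds $|I-I'|(i,j)$ by
\[
C\sum_{l=0}^{l_0}\Big(\eta\sqrt{\alpha_i\alpha_j}+\eta^2\lambda^{(i+j-s)/4+l/2}\Big)\le CL\eta\sqrt{\alpha_i\alpha_j}+C\eta^2\lambda^{(i+j-s)/2},
\]
which proves \eqref{eq:dI}.

\medskip
\noindent\emph{Step 2: cells in the growth phase, for $m\ge2$.} Choose $\tau'\le\tau$ with $\tau-\tau'$ a constant so large that
\[
C_1\alpha_{\tau'}\le\lambda^{-J}/4\qquad\text{and}\qquad P_{\tau'}+Q_{\tau'}\le1/2.
\]
Then $\alpha_{\tau'}\ge c$. Fix $2\le m\le n$ and $0\le i,j\le\tau'$, and put $q=\mu^{[m]}(i,j)$ and $q'=\mu'^{[m]}(i,j)$. We show that
\begin{equation}\label{eq:bulk}
(\sqrt q-\sqrt{q'})^2\le C\delta^2.
\end{equation}
By symmetry, assume that $i\le j$ and that $g:=\mu(X\ge i,Y\ge j)\ge\mu'(X\ge i,Y\ge j)$. Then $g\ge1/2$. Moreover $g^m\le Ce^{-cm\alpha_j}$. For $j\ge1$ this follows from $g\le1-\mu(Y=j-1)$, and for $j=0$ it follows from $m\alpha_0\le1$.

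We have $\mu^{[m]}(X>k,Y>l)=(1-P_k-Q_l+I(k,l))^m$, and $q$ is the alternating sum of these values over $k\in\{i-1,i\}$ and $l\in\{j-1,j\}$. For both laws, each base is at most $g$. Hence \eqref{eq:dI} gives
\begin{equation}\label{eq:dq}
|q-q'|\le Cmg^m\delta\sqrt{\alpha_i\alpha_j}.
\end{equation}

Suppose first that $I(i,j)>\lambda^{-J}\alpha_i/2$. Then \eqref{eq:I} and the choice of $\tau'$ force $\sqrt{\alpha_i}\le C\delta\sqrt{\alpha_j}$. So
\[
(\sqrt q-\sqrt{q'})^2\le|q-q'|\le C\delta^2m\alpha_je^{-cm\alpha_j}\le C\delta^2.
\]
Otherwise, (G1) gives $\mu(X=i,Y>j)\ge c\alpha_i$ and $\mu(X>i,Y=j)\ge c\alpha_j$. Split the $m$ samples into two groups, each of size at least $m/3$. The minimum equals $(i,j)$ if all samples lie in $\{X\ge i,Y\ge j\}$, the first group hits $\{X=i\}$, and the second hits $\{Y=j\}$. Thus
\[
q\ge c\,g^m\min\{1,m\alpha_i\}\min\{1,m\alpha_j\}.
\]
Together with \eqref{eq:dq}, this yields
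\[
(\sqrt q-\sqrt{q'})^2\le\frac{(q-q')^2}{q}\le C\delta^2(1+m\alpha_j)^2e^{-cm\alpha_j}\le C\delta^2.
\]
This proves \eqref{eq:bulk}.

\medskip
\noindent\emph{Step 3: the remaining cells.} Put $H_1=H(\mu,\mu')$. Let $\nu,\nu'$ be the restrictions of $\mu,\mu'$ to $\{X>\tau'\}$. By (G1), their masses are at most $1-c_0$ for a constant $c_0\in(0,1)$. The restriction of $\mu^{[m]}$ to $\{X>\tau'\}$ is the image of $\nu^{\otimes m}$ under the minimum. Replacing one factor at a time gives
\[
H(\nu^{\otimes m},\nu'^{\otimes m})\le m(1-c_0)^{(m-1)/2}H_1.
\]
The same bound applies on $\{Y>\tau'\}$. Adding the $O(L^2)$ cells of Step~2, we get
\begin{equation}\label{eq:allm}
H^2(\mu^{[m]},\mu'^{[m]})\le CL^2\delta^2+2m^2(1-c_0)^{m-1}H_1^2.
\end{equation}
This inequality is trivially true for $m=0$ and $m=1$, so it holds for all $0\le m\le n$.

\medskip
\noindent\emph{Step 4: a bound on $H_1$.} The law $T^k\mu$ is the mixture $\E\,\mu^{[Z_k]}$ shifted by $(k,k)$. Almost surely, $Z_k$ tends to $0$ or to $\infty$. By bounded convergence, we can fix a constant $k$ with $\E[Z_k^2(1-c_0)^{Z_k-1}]\le1/8$. Convexity and \eqref{eq:allm} give
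\[
H^2(T^k\mu,T^k\mu')\le CL^2\delta^2+H_1^2/4+2\PR(Z_k>n),
\]
and the last term is at most $2\lambda^k/n\le C\delta^2$. By (G3), $H(\mu,T^k\mu)\le\sum_{l<k}\lambda^{l/2}\eta\le C\eta$, and likewise for $\mu'$. The triangle inequality now gives
\[
H_1\le C\eta+CL\delta+H_1/2,
\]
so $H_1\le CL\delta$. Substituting in \eqref{eq:allm} bounds its right side by $CL^2\delta^2$, uniformly in $m$. \qed

\subsection{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Let $A\subset V$ have fewer than $k$ nodes, and let $z\notin A$. We claim that, with probability at least $1/(8k)$, a given round has a set that contains $z$ and misses $A$. If $k>n/2$, the singleton set suffices. Otherwise take the size $m\in(n/(4k),n/(2k)]$. The probability that exactly one draw is $z$ and none lies in $A$ is at least $(m/n)(1-k/n)^{m-1}\ge1/(8k)$.

There are at most $n^3$ choices of a ball and a node outside it. So if $R\ge32k\log n$, then w.h.p. every ball with fewer than $k$ nodes is separated in this way from every node outside it. For each such ball,
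\begin{equation}\label{eq:decode}
\widehat N_i(u)=N_i(u)\qquad\text{and}\qquad\underline d(u,z)\ge i+1\ \text{ for all }z\notin N_i(u).
\end{equation}
Let $u\ne v$ and $s=\min\{d(u,v)-1,t\}$. By \eqref{eq:balls}, part (c) follows from \eqref{eq:decode} applied to $N_s(u)$. Part (b) follows from \eqref{eq:decode} applied to the disjoint balls $N_{\lceil s/2\rceil}(u)$ and $N_{\lfloor s/2\rfloor}(v)$.

For (a), put $K=\sqrt{5n\log n}$. W.h.p., for all $u,v,i,j$,
\begin{equation}\label{eq:meet}
|\partial N_i(u)|>K\ \text{ and }\ |\partial N_j(v)|>K\quad\Longrightarrow\quad d(u,v)\le i+j+1.
\end{equation}
To see this, explore the two balls. If they are disjoint, the pairs between the two spheres are unexamined, and all of them are absent with probability at most $e^{-pK^2}\le n^{-5}$. A union bound gives \eqref{eq:meet}.

For connected $u\ne v$, let $i$ be the least index such that $|\partial N_i(u)|>K$ or $i=d(u,v)-1$, and put $j=d(u,v)-1-i$. The spheres around $u$ of radius less than $i$ have at most $K$ nodes. By \eqref{eq:meet}, so do the spheres around $v$ of radius less than $j$. By (F1) and (F2), the disjoint balls $N_i(u)$ and $N_j(v)$ have $O(K\log n)$ nodes. Since $K\log^2n=o(R)$, \eqref{eq:decode} applies and gives $\widehat d(u,v)\ge i+j+1=d(u,v)$.

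If $u$ and $v$ are disconnected, one of them, say $u$, lies in a component with $O(\log n)$ nodes. Then \eqref{eq:decode} applies to $N_0(v)$ and to every $N_i(u)$, so $\widehat d(u,v)=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

Put $\rho=\lambda^t/n$. Append the score to each label. This adds $O(\log n)=o(\lambda^{t/2})$ bits, which we include in $b$. After conditioning on $\Xi$, it suffices to prove
\begin{equation}\label{eq:test}
\E\big[\psi(\ell(u_1),\ell(u_2))\,(\one\{d(u_1,u_2)\le t\}-F_t)\big]=o(\rho),
\end{equation}
uniformly over deterministic labeling rules and $[0,1]$-valued functions $\psi$. Indeed, \eqref{eq:blind} follows by letting $\psi$ indicate where the difference in \eqref{eq:blind} is positive, and then where it is negative.

Choose integers $\omega\to\infty$ with $b\lambda^{3\omega}\le\lambda^{t/2}$, and set
\[
k=\lfloor t/2\rfloor-\omega,\qquad k'=t-k-1,\qquad h=\lfloor n\lambda^{-t/2-2\omega}\rfloor.
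\]
Then $k$, $k'-k$ and $h$ tend to infinity, $h\lambda^{k'}/n\le\lambda^{-\omega}$, and $b\le Ch\rho\lambda^{-\omega}$.

Run a forest exploration from $2h$ distinct uniformly random roots. The first $h$ roots, denoted by $y$, have depth $k$. The other $h$, denoted by $z$, have depth $k'$. Let $\mathcal P_{yz}$ be the set of pairs between layer $k$ of the tree of $y$ and layers $k,\dots,k'$ of the tree of $z$. These $h^2$ sets are disjoint. None of their pairs has been examined: layer $k$ of $y$ is never expanded, and it is already used when any of these layers of $z$ is expanded.

Let $\chi_{yz}$ indicate that $\mathcal P_{yz}$ contains an edge. Then $\chi_{yz}\le\one\{d(y,z)\le t\}$. Given the exploration $\mathcal F$, these indicators are independent, with means $q_{yz}=1-(1-p)^{|\mathcal P_{yz}|}$. Write $F_t(y,z)$ for the baseline of the pair $(y,z)$. All estimates below are uniform over the $h^2$ pairs.

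\medskip
\noindent\emph{Step 1: $\E|q_{yz}-F_t(y,z)|=o(\rho)$.} For fixed $s$, layer $s$ of a tree is the true sphere unless another root lies within distance $2s$. That has probability $O(h\lambda^{2s}/n)=o(1)$. Apply \eqref{eq:growth} to the forest and to a single-root exploration, and let $n\to\infty$ and then $s\to\infty$. This shows that the normalized layer sizes satisfy $M_k^y-w(y)\to0$ and $M_j^z-w(z)\to0$ in probability, uniformly in $k\le j\le k'$. The moment bounds upgrade this to convergence in mean square. Now
\[
p|\mathcal P_{yz}|=p\sum_{j=k}^{k'}\lambda^{k+j}M_k^yM_j^z,\qquad p\sum_{j=k}^{k'}\lambda^{k+j}=(1-o(1))\frac{\lambda}{\lambda-1}\,\rho.
\]
The claim follows because $-\log(1-p)=(1+o(1))p$ and $x\mapsto1-e^{-x}$ is $1$-Lipschitz on $[0,\infty)$.

\medskip
\noindent\emph{Step 2: $\E|\one\{d(y,z)\le t\}-\chi_{yz}|=o(\rho)$.} Consider the same construction with only one root of each kind. Step~1 applies to it as well. Suppose that $2k<d(y,z)\le t$. Then the tree of $y$ is the full ball $N_k(y)$. On a shortest path from $z$ to $y$, the node at distance $j$ from $z$ lies in layer $j$ of $z$ for each $j\le d(y,z)-k-1$. The next node lies in layer $k$ of $y$, so $\chi_{yz}=1$. Since $\PR(d(y,z)\le2k)\le C\lambda^{2k}/n=o(\rho)$, we obtain
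\[
\PR(d(u_1,u_2)\le t)\le\E F_t+o(\rho).
\]
In the large forest, each $(y,z)$ is also a uniform pair, and $\E\chi_{yz}=\E F_t+o(\rho)$ by Step~1. So the nonnegative variable $\one\{d(y,z)\le t\}-\chi_{yz}$ has mean $o(\rho)$.

\medskip
\noindent\emph{Step 3: a union bound over labels.} For each of the $2^{2hb}$ assignments $\sigma$ of labels to the roots, put
\[
\Sigma_\sigma=\sum_{y,z}\psi(\sigma_y,\sigma_z)(\chi_{yz}-q_{yz}).
\]
For $|x|\le1$, independence gives $\E[e^{x\Sigma_\sigma}\mid\mathcal F]\le\exp(x^2\sum_{y,z}q_{yz})$. Sum this over $\sigma$ and over $x=\pm\lambda^{-\omega/2}$, and apply Jensen's inequality conditionally on $\mathcal F$. Taking expectations, we get
\[
\E\max_\sigma|\Sigma_\sigma|\le(2hb+1)\lambda^{\omega/2}+C\lambda^{-\omega/2}h^2\rho=o(h^2\rho).
\]
The actual labels form one of these assignments, however they depend on $G$. By Steps~1 and~2, we may replace $\chi_{yz}-q_{yz}$ by $\one\{d(y,z)\le t\}-F_t(y,z)$ at a total expected cost of $o(h^2\rho)$. Each of the $h^2$ resulting terms has mean equal to the left side of \eqref{eq:test}. Dividing by $h^2$ proves \eqref{eq:test}. \qed

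\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $d=d(u_1,u_2)$ and $\rho=\lambda^t/n$. Fix $J$ large enough that $s:=t-J\le L$. Let $\ell(u)$ be the profile of $u$ if $u$ is $J$-regular and $G$ satisfies the conclusions of (F1), (F2) and Lemma~\ref{lem:fixed}. Otherwise let $\ell(u)=*$. These labels have $O(\log^2n)$ bits, so \eqref{eq:test} applies to them.

Let $\mathcal B$ be the event that $\ell(u_1)=*$ or $\ell(u_2)=*$, and let $\mathcal E=\mathcal B^c\cap\{d\ge s\}$. On $\mathcal E$, both nodes lie in components of linear size, and so they are connected by (F1). The law $\mu_{u_1u_2}$ is then $(J,s)$-good, with (G2) following from the triangle inequality.

For each pair of profiles that are the marginals of some $(J,s)$-good law, fix one such law $\widetilde\mu$ in advance. Let $\psi(\bx_{u_1},\bx_{u_2},w_1,w_2)$ take values in $[0,1]$. Define $\widetilde\psi(\ell(u_1),\ell(u_2))$ as the mean of $\psi$ when the scores are read from the profiles and the coordinate pairs are drawn independently from the laws $\widetilde\mu^{[m_a]}$. Put $\widetilde\psi=0$ when $\widetilde\mu$ is undefined. By Proposition~\ref{prop:stable} and the subadditivity of $H^2$, on $\mathcal E$ we have
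\[
\big|\E[\psi\mid G,u_1,u_2]-\widetilde\psi\big|\le\big(C_JD\lambda^{-s}\log^8n\big)^{1/2}=o(1).
\]
Since $\PR(d\le t)+\E F_t=O(\rho)$, applying \eqref{eq:test} to $\widetilde\psi$ gives
\[
\big|\E[\psi\,(\one\{d\le t\}-F_t)]\big|\le o(\rho)+\E\big[\one_{\mathcal E^c}(\one\{d\le t\}+F_t)\big],
\]
uniformly in $\psi$.

The event $\{d<s\}$ contributes at most $2\PR(d<s)\le C\lambda^{-J}\rho$ to the last term. The indicator $\one_{\mathcal B}$ is a function of the labels. So by \eqref{eq:test}, the event $\mathcal B$ contributes
\[
2\E[\one_{\mathcal B}F_t]+o(\rho)\le C\rho\,\E[\one_{\mathcal B}w_1w_2]+o(\rho).
\]
In these two estimates $C$ does not depend on $J$. The conditions on $G$ hold w.h.p., so Cauchy--Schwarz and Lemma~\ref{lem:growth} give $\lim_J\limsup_n\E[\one_{\mathcal B}w_1w_2]=0$. Letting $n\to\infty$ and then $J\to\infty$ shows that $\sup_\psi|\E[\psi\,(\one\{d\le t\}-F_t)]|=o(\rho)$. This implies \eqref{eq:blind}. \qed

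\subsection{Proofs of Corollaries~\ref{cor:mse} and~\ref{cor:dist}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Write $d=d(u_1,u_2)$, and note that $\PR(\Delta\le t\mid\cO,w_1,w_2)=F_t$. Fix $B>0$. By Theorems~\ref{thm:any} and~\ref{thm:main}, $\cO$ is blind at every scale $t=L+O(1)$. So the conditional probabilities that $d$ and $\Delta$ give to each integer in $[L-B,L+B]$ differ by $o(1)$ in mean.

Each variable is below $L-B$ with probability $O(\lambda^{-B})$. By (F1), $\PR(d<\infty)\to\zeta^2$. By (F3), $\limsup\PR(\Delta<\infty)\le\inf_s\PR(Z_s>0)^2=\zeta^2$. The convergence of the scores gives $\lim_B\liminf_n\E F_{\lfloor L+B\rfloor}=\zeta^2$. Thus, for large $B$, both variables have arbitrarily small mass on finite values outside $[L-B,L+B]$. The conditional mass at $\infty$ is determined by the other masses. This proves the first assertion.

Apply it to the bounded function $\one\{d<\infty\}\min\{(\phi(\cO)-d)^2,B\}$. Since $\xi$ is independent of $(\cO,w_1,w_2)$, the conditional mean squared error is at least
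\[
\inf_{x\in[0,1],\,y\in\mathbb R}\E\min\big\{(\lceil x+\log_\lambda\xi\rceil-y)^2,B\big\}-o(1).
\]
As $B\to\infty$, the infimum tends to $v_\lambda$. Indeed, the expectation exceeds $v_\lambda$ when $|y|$ and $B$ are both large. For bounded $y$, the truncation error tends to zero uniformly because $\E\log^2\xi<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
\emph{Achievability.} The case $\kappa=1$ is Theorem~\ref{thm:ach}(a). For $\kappa>1$, fix $\gamma$ with $1/(2\kappa)<\gamma<\min\{1/2,\,1/(2\kappa)+\varsigma\}$. Let $i_u$ be the first radius at which the sphere around $u$ has more than $n^\gamma$ nodes, or $\infty$ if there is none. By (F1) and (F2), the balls around $u$ of radius at most $i_u$ have $O(n^\gamma\log n)$ nodes. So \eqref{eq:decode} gives
\[
\widehat d(u,v)\ge\min\{d(u,v),\,i_u+i_v+1\}.
\]
We may therefore assume that $i_u$ and $i_v$ are finite. By \eqref{eq:balls}, both are at least $(\gamma-o(1))L$.

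If $|N_i(u)|\le n^{2/3}$ and $|\partial N_i(u)|\ge n^\gamma$, then the size of the next sphere is conditionally binomial with mean $(\lambda-o(1))|\partial N_i(u)|$. By Chernoff's bound, w.h.p. all such spheres grow by a factor of at least $\lambda-o(1)$. Until a sphere exceeds $K=\sqrt{5n\log n}$, the ball has $O(K\log n)\le n^{2/3}$ nodes. Hence a sphere exceeds $K$ within $(1/2-\gamma+o(1))L$ steps after $i_u$. By \eqref{eq:meet},
\[
d(u,v)\le i_u+i_v+(1-2\gamma+o(1))L\le\Big(\frac1{2\gamma}+o(1)\Big)(i_u+i_v)\le\kappa(i_u+i_v).
\]

\emph{Converse.} We may assume $\varsigma<1/\kappa$. In both cases, the decoder's input is blind at scale $t=\lfloor(1/\kappa-\varsigma/2)L\rfloor$. Write $d=d(u_1,u_2)$ and $\rho=\lambda^t/n$. Let $\mathcal S$ be the event that the decoder has distortion $\kappa$, and suppose that it holds w.h.p. Let $\psi$ indicate that the output on $(u_1,u_2)$ is at most $t$.

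On $\mathcal S$, $d\le t$ implies $\psi=1$. The event $\mathcal S$ does not depend on $(u_1,u_2)$, so Cauchy--Schwarz gives
\[
\PR(\mathcal S^c,\ d\le t)\le\frac{\E[\one_{\mathcal S^c}|N_t(u_1)|]}{n-1}=o(\rho).
\]
Since $\PR(d\le t)=\E F_t+o(\rho)$, it follows that $\E[\psi\one\{d\le t\}]\ge c\rho$.

On $\mathcal S$, $\psi=1$ implies $d\le\kappa t$ or $d=\infty$. We have $\PR(d\le\kappa t)\to0$. Corollary~\ref{cor:mse}, with constant labels, gives $\PR(d=\infty,\,w_1w_2>0)\to0$. By Cauchy--Schwarz again, $\E[\psi F_t]\le C\rho\,\E[\psi w_1w_2]=o(\rho)$. These two estimates contradict blindness.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Annals of Applied Probability} 15, 2005.
\bibitem{AJS} M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. \emph{Foundations and Trends in Communications and Information Theory} 15, 2019.
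\bibitem{AN} K. B. Athreya and P. E. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem{BSV} \'A. Backhausz, B. Szegedy and B. Vir\'ag. Ramanujan graphings and correlation decay in local algorithms. \emph{Random Structures \& Algorithms} 47, 2015. arXiv:1305.6784.
\bibitem{Bou} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel Journal of Mathematics} 52, 1985.
\bibitem{Sar} A. Das Sarma, S. Gollapudi, M. Najork and R. Panigrahy. A sketch-based distance oracle for web-scale graphs. \emph{WSDM}, 2010.
\bibitem{EHH} H. van den Esker, R. van der Hofstad and G. Hooghiemstra. Universality for the distance in finite variance random graphs. \emph{Journal of Statistical Physics} 133, 2008.
\bibitem{GPPR} C. Gavoille, D. Peleg, S. P\'erennes and R. Raz. Distance labeling in graphs. \emph{Journal of Algorithms} 53, 2004.
\bibitem{Hof} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volumes I and II. Cambridge University Press, 2017 and 2024.
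\bibitem{JS} M. C. Jeffrey and J. G. Steffan. Understanding Bloom filter intersection for lazy address-set disambiguation. \emph{SPAA}, 2011.
\bibitem{Karp} R. M. Karp. The transitive closure of a random digraph. \emph{Random Structures \& Algorithms} 1, 1990.
\bibitem{KS} W. Kautz and R. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory} 10, 1964.
\bibitem{KB} M. Kim and S. Baek. Hierarchical position embedding of graphs with landmarks and clustering for link prediction. arXiv:2402.08174, 2024.
\bibitem{LRD} M. Le, L. Ruiz and S. Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.
\bibitem{LRD2} M. Le, L. Ruiz and S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.
\bibitem{Mat} J. Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel Journal of Mathematics} 93, 1996.
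\bibitem{RW} O. Riordan and N. Wormald. The diameter of sparse random graphs. \emph{Combinatorics, Probability and Computing} 19, 2010.
\bibitem{ZYG} H. Zhang, H. Yu and A. Goel. Pruning based distance sketches with provable guarantees on random graphs. \emph{WWW}, 2019. arXiv:1712.08709.
\end{thebibliography}

\end{document}
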